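# Kernels for Which the Entropy of Every Density Estimate Is Monotone in the Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**—The entropy of a univariate kernel density estimate is nondecreasing in the bandwidth, whatever the sample, if the kernel is self-decomposable. The normal and double exponential kernels are of this kind, but no compactly supported kernel is. We ask which other kernels have the property, among bounded densities with finite moments of all orders. It is necessary that the modulus of the characteristic function be nonincreasing on the positive axis. We show that a quantitative form of this condition is sufficient for all high convolution powers of the kernel, simultaneously for the Rényi entropies with orders in any bounded interval $[1,p_1]$. Neither the powers nor the bound on the order can be dropped. For a kernel on $[-1,1]$ that is a polynomial in $|x|$, some power has the property for Shannon entropy if and only if the derivative of the characteristic function is negative on the positive axis. We also give explicit compactly supported kernels that have the property for Shannon entropy without taking powers.

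**Index Terms**—Bandwidth, convolution powers, de Bruijn's identity, entropy, kernel density estimators, self-decomposability.

## I. INTRODUCTION

Given a real sample $X_1,\dots,X_n$ and a kernel $K$, consider the density estimate

$$f^{nh}(x)=\frac1n\sum_{i=1}^n K_h(x-X_i),\qquad K_h(x)=h^{-1}K(x/h), \tag{1.1}$$

and its negative entropy $H(f^{nh})$, where $H(f)=\int f\log f$. Throughout, a *kernel* is a bounded probability density on $\mathbb R$ with finite moments of all orders. A larger bandwidth is meant to give a flatter estimate, so one expects $H(f^{nh})$ to decrease with $h$. Call $K$ *monotone* if $H(K_h*\mu)$ is nonincreasing in $h>0$ for every probability measure $\mu$. It is equivalent to require this for all samples, see Section III.

Eggermont and LaRiccia [4, Lemma 1] proved that the double exponential kernel $s(x)=\frac12e^{-|x|}$ is monotone, and used this to control their entropy estimator uniformly over a range of bandwidths. Their argument combines Jensen's inequality with a factorization

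$$K_\lambda=\pi_\lambda*K\quad\text{for all }\lambda>1,\qquad \pi_\lambda\text{ a probability measure}. \tag{1.2}$$

Property (1.2) is self-decomposability. Such factorizations govern the comparison of location experiments, see Stone [13] and Lehmann [8], and were recently used to order additive noise models by Butucea *et al.* [3, Remark 4.2]. For the normal kernel, monotonicity also follows from de Bruijn's identity, see Stam [12]. Sporring and Weickert [11] treat Rényi entropies under normal smoothing and under nonlinear diffusion.

All the monotone kernels previously known to us satisfy (1.2). This is a severe restriction. A self-decomposable density is infinitely divisible, and so has unbounded support, see Sato [10, Secs. 15 and 24]. Which kernels are monotone, then, and can one of them have compact support?

The question also has a meaning for channels. If $Z$ has density $K$, and $N$ is independent noise with law $\mu$ and finite differential entropy, then $I(Z;hZ+N)$ equals $-H(K_h*\mu)$ plus a constant. A compactly supported monotone kernel is thus a peak-limited input whose amplification never loses information, on any such channel.

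Write $\varphi(\xi)=\hat K(\xi)=\int e^{i\xi x}K(x)\,dx$. Periodic test functions show that a monotone kernel has $|\varphi|$ nonincreasing on $(0,\infty)$. This excludes the uniform, triangular, Epanechnikov and biweight kernels. Our main result is that, for high convolution powers $K^{*m}$, this is essentially the only obstruction. Call $K$ *eventually monotone* if $K^{*m}$ is monotone for all large $m$. We prove that a quantitative decrease of $|\varphi|$ makes $K$ eventually monotone, and deduce that

$$|\varphi|\text{ is nonincreasing on }(0,\infty)\iff K*s_\varepsilon\text{ is eventually monotone for all }\varepsilon>0. \tag{1.3}$$

For kernels on $[-1,1]$ that are polynomials in $|x|$ we obtain an exact criterion with no perturbation. We also show that the kernel proportional to

$$\sinh^2\{6(1-|x|)\},\qquad |x|\le1, \tag{1.4}$$

is itself monotone.

That information inequalities may hold without a factorization is familiar for finite alphabets, see Körner and Marton [7] and Makur and Polyanskiy [9]. That an ordering may simplify under high convolution powers is known for stochastic domination, see Aubrun and Nechita [1]. The difficulty here is that one power $m$ must serve for all $\mu$, including those for which the entropy hardly changes with $h$. The central limit theorem cannot settle this, since it does not distinguish the uniform kernel from (1.4).

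Our method is to write the derivative of the entropy as a quadratic form with a variable weight. With a constant weight the form would be positive by Plancherel's theorem. The error in freezing the weight is cubic, and an interpolation inequality absorbs it. The region where the density is unusually small is handled by a Poincaré-type inequality.

## II. ASSUMPTIONS AND THEOREMS

Let $H_1=H$, and $H_p(f)=\int f^p$ for $p>1$. The Rényi entropy of order $p$ is a decreasing function of $H_p$. Call $K$ *$p$-monotone* if $H_p(K_h*\mu)$ is nonincreasing in $h$ for every probability measure $\mu$.

Our assumption is that, for some $c>0$ and some integer $b\ge1$,

$$-\frac{d}{d\xi}|\varphi(\xi)|^2\ \ge\ c\,\xi\,|\varphi(\xi)|^{2b},\qquad \xi>0. \tag{2.1}$$

The kernel need not be symmetric or unimodal.

*Main Theorem 1:* Let the kernel $K$ satisfy (2.1), and let $1\le p_1<\infty$. There exists $m_0=m_0(K,p_1)$ such that $K^{*m}$ is $p$-monotone for all $m\ge m_0$ and all $p\in[1,p_1]$.

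The first step reduces monotonicity to the sign of one integral.

*Lemma 1:* Let $p\ge1$, and let $k$ be a Lipschitz kernel with $|k'|\le C\sqrt k$ a.e. For a finitely supported probability measure $\mu$ put

$$f=k*\mu,\qquad A=-(xk)*\mu,\qquad P_p=\int_{\{f>0\}}A\,f'\,f^{p-2}. \tag{2.2}$$

If $P_p\ge0$ for all such $\mu$, then $k$ is $p$-monotone. Also, $P_1=-\int_{\{f>0\}}A'\log f$.

We apply this with $k=K^{*m}$. Lemma 5 below verifies the hypothesis on $k$ for large $m$. Translating and rescaling $K$ changes only the constant in (2.1), so let $K$ have mean 0 and variance 1. Fix an integer $r\ge4p_1$. Since $|\varphi|\le1$, we may increase $b$ so that $b\ge r+2$.

For finitely supported $\mu$, write $f_j=K^{*j}*\mu$ and

$$\ell=\sqrt m,\qquad f=f_m,\qquad u=f_{m-1}',\qquad g=f_{m-1+b}.$$

Thus $f'=K*u$ and $g'=K^{*b}*u$. We measure these functions against the envelope

$$V=w*\mu,\qquad w(x)=\frac{3}{2\ell}\Big(1+\frac{|x|}{\ell}\Big)^{-4}. \tag{2.3}$$

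Here $w$ is a probability density with variance $m$. For $0<\delta<1$ let

$$F=\max(f,\delta V),\qquad \rho=F^{p/2-1},\qquad B=\{g\le2\delta V\},$$

and define

$$Q=\int\rho^2|g'|^2,\qquad U=\int|u|^3V^{p-3},\qquad \beta=\int_BV^p. \tag{2.4}$$

In the next three lemmas and their proofs, $C$ denotes constants depending only on $K$ and $p_1$, while $C_\delta$ may also depend on $\delta$. The lemmas hold under (2.1) for $1\le p\le p_1$, $0<\delta\le\delta_0$ and $m\ge m_1(\delta)$. Neither $\delta_0$ nor $m_1(\delta)$ depends on $\mu$ or $p$.

*Lemma 2:* $\beta\le CmQ$.

*Lemma 3:* $U\le C_\delta\,\ell^{-1}Q$.

*Lemma 4:* $P_p\ge\frac12cmQ-C_\delta\,m\,(U+\ell^{-3}\beta)-C\delta^{1/4}\beta$.

Together they give

$$P_p\ \ge\ mQ\,\big\{\tfrac12c-C_\delta\,m^{-1/2}-C\delta^{1/4}\big\}. \tag{2.5}$$

Choose first $\delta$ small and then $m$ large. The braces are then positive, whatever $\mu$ and $p$ may be, and Lemma 1 yields the Main Theorem 1.

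The lemmas are proved in Sections III–VI. Converses and the exact criteria are in Section VII, and the kernel (1.4) is treated in Section VIII.

## III. DIFFERENTIATING IN THE BANDWIDTH

*Proof of Lemma 1:* Let $\mu$ be finitely supported, and put $f^h=k_h*\mu$ and $A^h=-(xk_h)*\mu$. Then $h\,\partial_hf^h=(A^h)'$ a.e. A Lipschitz density with all moments decays faster than every power of $|x|$. Locally uniformly in $h$, the same holds for $f^h$, and

$$|A^h|\le C(1+|x|)f^h,\qquad |(f^h)'|\le C\sqrt{f^h},\qquad |(A^h)'|\le C(1+|x|)\sqrt{f^h}. \tag{3.1}$$

In this proof the constants may depend on $k$ and $\mu$.

For $0<\eta<1$ let $\Phi_\eta(0)=0$, with $\Phi_\eta'(t)=1+\log(t+\eta)$ if $p=1$ and $\Phi_\eta'(t)=p(t+\eta)^{p-1}$ if $p>1$. Integration by parts gives, for $h_1<h_2$ and a constant $c_p>0$,

$$\int\Phi_\eta(f^{h_2})-\int\Phi_\eta(f^{h_1})=-c_p\int_{h_1}^{h_2}\frac{dh}{h}\int A^h\,(f^h)'\,(f^h+\eta)^{p-2}.$$

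By (3.1) and dominated convergence we may let $\eta\to0$. The left side tends to $H_p(f^{h_2})-H_p(f^{h_1})$. The inner integral on the right tends to $h^{1-p}P_p$, computed for the image of $\mu$ under $x\mapsto x/h$. This proves monotonicity for finitely supported $\mu$. The same limit in $\int Af'/(f+\eta)=-\int A'\log(f+\eta)$ gives the formula for $P_1$.

For general $\mu$, let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. Fix $h$, and let $M=\sup k_h$. Put $\Theta(t)=t\log(M/t)$ if $p=1$, and $\Theta(t)=M^{p-1}t-t^p$ if $p>1$. This function is concave and nonnegative on $[0,M]$. Jensen's inequality gives $\mathbb E\int\Theta(k_h*\mu_n)\le\int\Theta(k_h*\mu)$. The strong law and Fatou's lemma give the opposite inequality for the lower limit. Hence

$$\mathbb E\,H_p(k_h*\mu_n)\to H_p(k_h*\mu)\quad\text{in }[-\infty,\infty),$$

and monotonicity passes to $\mu$. Q.E.D.

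The last paragraph applies to every kernel, so it is always enough to test monotonicity on samples.

## IV. THE ENVELOPE

It follows from (2.3) that

$$V(x+y)\le(1+|y|/\ell)^4\,V(x),\qquad |V'|\le4\ell^{-1}V. \tag{4.1}$$

Write $\|k\|_*=\int(1+|y|)^r|k(y)|\,dy$. By (4.1) and Young's inequality,

$$\|V^\theta(k*z)\|_\kappa\le\|k\|_*\,\|V^\theta z\|_\kappa,\qquad |\theta|\le p_1,\quad 1\le\kappa\le\infty. \tag{4.2}$$

*Lemma 5:* For large $m$ and $m/2\le j\le2m$, the density $f_j$ is twice continuously differentiable, and

$$|f_j^{(i)}|\le C\ell^{-i}V\quad(i=0,1,2),\qquad w*f_j\ge V/162. \tag{4.3}$$

Moreover,

$$|f'|\le C\ell^{-1}\sqrt{fV},\qquad |Af'|\le Cf^{5/4}V^{3/4}. \tag{4.4}$$

*Proof:* By (2.1), $|\varphi|$ is nonincreasing on $(0,\infty)$, and $(|\varphi|^{2-2b})'\ge c(b-1)\xi$ as long as $\varphi\ne0$. Hence $|\varphi(\xi)|\le(1+c_1\xi^2)^{-a}$ for some $a,c_1>0$.

All derivatives of $\varphi$ are bounded, and $|\varphi'(t)|\le|t|$. Thus $j\ell^{-\nu}|\varphi^{(\nu)}(\xi/\ell)|\le C(1+|\xi|)$ for $1\le\nu\le8$. For large $m$, the derivatives of $\varphi(\xi/\ell)^j$ of order at most 8 are therefore bounded by

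$$C(1+|\xi|)^8\,(1+c_1\xi^2/m)^{-am/4}\le C(1+|\xi|)^{-4}.$$

The last step uses the fact that $(1+t/m)^m$ increases with $m$. So for $i\le2$, the derivatives of $\xi^i\varphi(\xi/\ell)^j$ of order at most 8 are bounded in $L^1$. Fourier inversion gives

$$|(K^{*j})^{(i)}(x)|\le C\ell^{-i}(1+|x|/\ell)^{-4}\,w(x). \tag{4.5}$$

This implies the first part of (4.3). By Chebyshev's inequality, $K^{*j}$ has mass at least $\frac12$ on $[-2\ell,2\ell]$. For $y$ in this interval $w(x-y)\ge3^{-4}w(x)$, and the second part follows.

The bound on $f'$ is a local form of the inequality of Glaeser [5]. We have $f\le C_0V$, and for $|y|\le\ell$, by (4.1) and (4.3),

$$0\le f(x+y)\le f(x)+yf'(x)+Cy^2\ell^{-2}V(x).$$

If $f(x)>0$, take $y=\pm\ell\{f(x)/(C_0V(x))\}^{1/2}$. If $f(x)=0$, then $f'(x)=0$. Finally, Hölder's inequality and (4.5) give

$$|A|\le f^{3/4}\{(x^4K^{*m})*\mu\}^{1/4}\le C\ell f^{3/4}V^{1/4},$$

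which completes (4.4). Q.E.D.

Taking for $\mu$ a point mass shows that $K^{*m}$ meets the hypothesis of Lemma 1. We also have

$$\delta V\le F\le CV, \tag{4.6}$$

and the integrals (2.4) are finite because $V^p$ is integrable.

Since $g=K^{*(b-1)}*f$, the bound on $f'$ in (4.3) and (4.1) give $|f-g|\le C\ell^{-1}V$. We take $m_1(\delta)$ so large that

$$|f-g|\le\delta V,\qquad\text{and hence}\qquad\{f\le\delta V\}\subset B. \tag{4.7}$$

*Proof of Lemma 2:* Let $\delta\le1/1296$, and put $G=\max(g,2\delta V)$ and $v=G^{p/2}$. By (4.7), $\frac23F\le G\le2F$. Off $B$ we therefore have $|v'|\le C\rho|g'|$. Almost everywhere on $B$ we have $|v'|^2\le C\delta V^p/m$, by (4.1). Thus

$$m\int|v'|^2\le C(mQ+\delta\beta). \tag{4.8}$$

Jensen's inequality and (4.3) give $w*v^2\ge(w*g)^p\ge(V/162)^p$. On $B$, however, $v\le\frac12(V/162)^{p/2}$. By the triangle inequality in $L^2(w)$,

$$\int w(y)\,|v(x-y)-v(x)|^2\,dy\ \ge\ \tfrac14\{V(x)/162\}^p,\qquad x\in B.$$

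Integrate over $B$, and use $\|v(\cdot-y)-v\|_2\le|y|\,\|v'\|_2$ and $\int y^2w=m$. With (4.8) this gives $\beta\le C(mQ+\delta\beta)$. The constant does not depend on $\delta$, so the last term is absorbed when $\delta_0$ is small. Q.E.D.

## V. THE CUBIC TERM

The integral $Q$ controls $u$ only after $b$ further convolutions with $K$. To recover $u$ we use an approximate inverse of $K^{*b}$. What it misses is small, because $u$ already contains many factors $K$.

*Proof of Lemma 3:* Put $\psi=|\varphi|^{2b}$, $\alpha=r+2$ and $M=\alpha+8\alpha b$. For integers $N\ge1$ define $a_N$ and $e_N$ by

$$\hat a_N=\bar\varphi^{\,b}\sum_{j=0}^{N-1}(1-\psi)^j,\qquad \hat e_N=(1-\psi)^N\varphi^M.$$

Let $m$ be so large that $m-1-M\ge m/2$. Since $\hat a_N\varphi^b=1-(1-\psi)^N$, we have

$$u=a_N*g'+e_N*f_{m-1-M}'. \tag{5.1}$$

For derivatives of order at most $r+1$ we have the following bounds.

- Those of $(1-\psi)^j$, with $j\le N$, are at most $CN^{r+1}(1-\psi)^{(j-r-1)_+}$.
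- Those of $\bar\varphi^{\,b}$ are at most $C|\varphi|$, because $b\ge r+2$.
- Those of $\varphi^M$ are at most $C|\varphi|^{M-r-1}=C|\varphi|\,\psi^{4\alpha}$.

Moreover, $t^{4\alpha}(1-t)^{(N-r-1)_+}\le CN^{-4\alpha}$ on $[0,1]$, and $\varphi\in L^2$ because $K$ is bounded. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|k\|_*\le C(\|\hat k\|_2+\|\hat k^{(r+1)}\|_2)$. Hence

$$\|a_N\|_*\le CN^{\alpha},\qquad\|e_N\|_*\le CN^{-3\alpha}. \tag{5.2}$$

By (4.2), (4.3), (5.1) and (5.2), there is a constant $C_1$ such that, for all $N$,

$$|u|\le C_1\ell^{-1}V,\qquad |u|\le|a_N*g'|+C_1\ell^{-1}N^{-3\alpha}V.$$

Let $\lambda_i=2C_1\ell^{-1}2^{-3\alpha i}$. The sets $S_i=\{\lambda_iV<|u|\le\lambda_{i-1}V\}$, $i\ge1$, cover $\{u\ne0\}$. On $S_i$ we have $|u|\le2|a_N*g'|$ with $N=2^i$. So by (4.2) and (5.2),

$$\int_{S_i}|u|^3V^{p-3}\le4\lambda_{i-1}\int|a_N*g'|^2V^{p-2}\le C\ell^{-1}2^{-\alpha i}\int|g'|^2V^{p-2}.$$

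Sum over $i$, and note that $V^{p-2}\le C_\delta\rho^2$ by (4.6). Q.E.D.

## VI. FREEZING THE WEIGHT

Let $\tau(x)=\int_x^\infty yK(y)\,dy$. This is again a kernel, the zero-bias transform of $K$, see Goldstein and Reinert [6]. Since $\tau'=-xK$ and $xK^{*m}=m\,(xK)*K^{*(m-1)}$, we have

$$A=m\,\tau*u. \tag{6.1}$$

Also $\hat\tau(\xi)=-\varphi'(\xi)/\xi$, so that (2.1) says

$$\operatorname{Re}(\hat\tau\,\bar\varphi)\ge\tfrac12c\,|\varphi|^{2b}\quad\text{on }\mathbb R. \tag{6.2}$$

To use (6.2), we move the weight $\rho$ inside the convolutions.

*Lemma 6:* For $k_1,k_2\in\{\tau,K,K^{*b}\}$,

$$\Big|\int\rho^2\,(k_1*u)(k_2*u)-\int\big(k_1*(\rho u)\big)\big(k_2*(\rho u)\big)\Big|\le C_\delta\,(U+\ell^{-3}\beta).$$

*Proof:* Put $z=(|u|+|F'|)/V$. By (4.1) and (4.7), $|F'|\le|K*u|+4\ell^{-1}V1_B$ a.e. Then (4.2) with $\kappa=3$ gives

$$\int z^3V^p\le C(U+\ell^{-3}\beta). \tag{6.3}$$

By (4.6), $\rho\le C_\delta V^{p/2-1}$ and $|\rho'|\le C_\delta\,zV^{p/2-1}$.

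The difference to be estimated is $\iint k_1(y_1)k_2(y_2)\int T\,dx\,dy_1dy_2$, where

$$T=\{\rho(x)^2-\rho(x-y_1)\rho(x-y_2)\}\,u(x-y_1)\,u(x-y_2).$$

Write the braces as

$$\rho(x)\{\rho(x)-\rho(x-y_1)\}+\rho(x-y_1)\{\rho(x)-\rho(x-y_2)\},$$

and express both increments as integrals of $\rho'$. Let $Y=1+|y_1|+|y_2|$. On the interval spanned by $x$, $x-y_1$ and $x-y_2$, the values of $V$ differ by a factor of at most $Y^4$. Therefore

$$|T|\le C_\delta Y^C\,V(x)^p\,z(x-y_1)\,z(x-y_2)\sum_{i=1}^2\int_0^1z(x-ty_i)\,dt.$$

Bound each product of three values of $z$ by the sum of their cubes. In each term, move the argument of $V$ to that of $z$, at the cost of another power of $Y$. This gives $\int|T|\,dx\le C_\delta Y^C\int z^3V^p$. Since $k_1$ and $k_2$ have all moments, (6.3) finishes the proof. Q.E.D.

*Proof of Lemma 4:* The function $\rho u$ is in $L^2$. By Plancherel's theorem and (6.2),

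$$\int\big(\tau*(\rho u)\big)\big(K*(\rho u)\big)\ \ge\ \tfrac12c\int\big(K^{*b}*(\rho u)\big)^2.$$

Apply Lemma 6 to both sides, and use (6.1), $f'=K*u$ and $g'=K^{*b}*u$. The result is

$$\int\rho^2Af'\ \ge\ \tfrac12cmQ-C_\delta\,m\,(U+\ell^{-3}\beta).$$

The integrand on the left agrees with that of $P_p$ except on $\{f<\delta V\}$, which is a subset of $B$. There, by (4.4), both integrands are bounded in absolute value by

$$C(\delta V)^{p-3/4}V^{3/4}\le C\delta^{1/4}V^p.$$

So the two integrals differ by at most $C\delta^{1/4}\beta$. Q.E.D.

## VII. CONVERSES AND EXACT CRITERIA

Parts (a) and (b) of the next theorem are necessary conditions. Parts (c) and (d) show that neither the convolution powers nor the bound $p_1$ can be removed from the Main Theorem 1.

*Theorem 2:* Let $K$ be a kernel.

(a) If some convolution power of $K$ is $p$-monotone for some $p\ge1$, then $|\varphi|$ is nonincreasing on $(0,\infty)$.

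(b) If $K$ is symmetric, some power of $K$ is monotone, and $\varphi'(\xi_0)=0$ for some $\xi_0>0$, then $\varphi'(j\xi_0)=0$ for all integers $j\ge1$.

(c) For every $N$ there is a mixture of two centered normal densities that satisfies (2.1), although none of its first $N$ powers is monotone.

(d) $K$ is $p$-monotone for an unbounded set of orders $p$ if and only if it is self-decomposable.

*Proof:* Let $\Phi(t)=t\log t$ if $p=1$, and $\Phi(t)=t^p$ otherwise. Let $\langle\cdot\rangle$ denote the mean of a periodic function. We first show that, for a $p$-monotone kernel $k$ and a bounded periodic $q\ge0$,

$$\langle\Phi(k_h*q)\rangle\quad\text{is nonincreasing in }h. \tag{7.1}$$

By homogeneity, monotonicity holds for finite positive measures, and so for $q1_{[0,T]}\,dx$. The functions $k_h*(q1_{[0,T]})$ and $1_{[0,T]}\,(k_h*q)$ differ by $O\big((1+\operatorname{dist}(x,\{0,T\}))^{-4}\big)$. Also, $\Phi$ is Hölder continuous of order $\frac12$ on bounded sets. Hence

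$$\int\Phi\big(k_h*(q1_{[0,T]})\big)=T\langle\Phi(k_h*q)\rangle+O(1),$$

and $T\to\infty$ gives (7.1).

(a) Take $k=K^{*m}$ and $q=1+\cos\xi x$. Then $k_h*q$ is a translate of $1+a\cos\xi x$, with $a=|\varphi(h\xi)|^m$. The mean of $\Phi(1+a\cos\xi x)$ is even and strictly convex in $a$, so it increases strictly on $[0,1]$. Now use (7.1).

(b) By (a), the real function $\varphi$ is nonnegative and nonincreasing on $(0,\infty)$. Its derivative vanishes at its zeros, so we may assume $\varphi(j\xi_0)>0$ and $j\ge2$. Take $k=K^{*m}$ and

$$q=1+\tfrac12\cos\xi_0x+\varepsilon\cos j\xi_0x,\qquad|\varepsilon|<\tfrac14.$$

Differentiating (7.1) at $h=1$ gives $\varepsilon\,\varphi'(j\xi_0)\,\langle\cos(j\xi_0x)\log(k*q)\rangle\le0$. Letting $\varepsilon\to0$ from both sides, we get

$$\varphi'(j\xi_0)\,\langle\cos(jt)\log(1+a\cos t)\rangle=0,\qquad a=\tfrac12\varphi(\xi_0)^m>0.$$

Write $1+a\cos t=|1+\lambda e^{it}|^2/(1+\lambda^2)$ with $0<\lambda<1$. The mean equals $(-1)^{j-1}\lambda^j/j$, which is not zero.

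(c) Let $\gamma_\sigma$ be the centered normal density with standard deviation $\sigma$. For $0<\sigma,\varepsilon<1$, the kernel $K=(1-\varepsilon)\gamma_\sigma+\varepsilon\gamma_1$ has $-\varphi'\ge\sigma^2\xi\varphi$ for $\xi>0$, so it satisfies (2.1).

Let $J=[-a,a]+2\pi\mathbb Z$ and $q=(2+\cos x)1_{J^c}+\eta$. The function $\zeta=(\gamma_2-\gamma_1)*q$ does not depend on $\eta$, and tends uniformly to $(e^{-2}-e^{-1/2})\cos x$ as $a\to0$. Fix $a>0$ so small that $\zeta<0$ on $J$. Then fix $\eta>0$ so small that $\langle\zeta\log q\rangle>0$.

As $\sigma\to0$, the function $(K^{*m})_h*q$ converges boundedly a.e. to $q+m\varepsilon(\gamma_h*q-q)+O(\varepsilon^2)$. So the mean in (7.1) at $h=2$, minus that at $h=1$, tends to $m\varepsilon\langle\zeta\log q\rangle+O(\varepsilon^2)$. Taking first $\varepsilon$ and then $\sigma$ small violates (7.1) for all $m\le N$.

(d) Sufficiency is Jensen's inequality, as in [4]. For necessity we use a standard duality argument. Fix $\lambda>1$. Letting $p\to\infty$ gives $\|K_\lambda*\mu\|_\infty\le\|K*\mu\|_\infty$ for finite positive $\mu$. By truncation, $\sup K_\lambda*q\le\sup K*q$ for bounded $q\ge0$. Adding constants extends this to all bounded real $q$.

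Hence $K*q\mapsto(K_\lambda*q)(0)$, for $q\in C_0(\mathbb R)$, is a well-defined functional of norm at most 1. The Hahn–Banach and Riesz theorems give a signed measure $\pi_\lambda$, of total variation at most 1, with $K_\lambda=\pi_\lambda*K$. Its total mass is 1, so it is a probability measure. Q.E.D.

*Corollary 1:* The equivalence (1.3) holds for every kernel $K$.

*Proof:* We have $\hat s_\varepsilon=(1+\varepsilon^2\xi^2)^{-1}$. If $|\varphi|$ is nonincreasing, then for $\xi>0$

$$-(|\varphi\hat s_\varepsilon|^2)'\ge4\varepsilon^2\xi\,|\varphi|^2\hat s_\varepsilon^3\ge4\varepsilon^2\xi\,|\varphi\hat s_\varepsilon|^4,$$

and the Main Theorem 1 applies to $K*s_\varepsilon$. Conversely, apply Theorem 2(a) to $K*s_\varepsilon$ and let $\varepsilon\to0$. Q.E.D.

The next class contains the usual polynomial kernels of density estimation.

*Theorem 3:* Let the kernel $K$ be a polynomial in $|x|$ on $[-1,1]$, and zero elsewhere. The following are equivalent.

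(i) Some convolution power of $K$ is monotone.

(ii) $K$ is eventually monotone.

(iii) $\varphi'(\xi)<0$ for all $\xi>0$.

*Proof:* Let $q$ be the polynomial that equals $xK(x)$ on $[0,1]$. It is not constant. Repeated integration by parts gives

$$-\tfrac12\varphi'(\xi)=\int_0^1q(x)\sin\xi x\,dx=a_0-a_1\cos\xi+a_2\sin\xi,$$

where

$$a_0=\sum_{k\ge0}\frac{(-1)^kq^{(2k)}(0)}{\xi^{2k+1}},\qquad a_1=\sum_{k\ge0}\frac{(-1)^kq^{(2k)}(1)}{\xi^{2k+1}},\qquad a_2=\sum_{k\ge0}\frac{(-1)^kq^{(2k+1)}(1)}{\xi^{2k+2}}.$$

Now $a_1+ia_2$ is a nonzero polynomial in $1/\xi$. For large $\xi$ it equals $Se^{i\vartheta}$, where $S>0$ and $\vartheta$ is continuous with a finite limit at infinity. Thus

$$-\tfrac12\varphi'=a_0-S\cos(\xi+\vartheta).$$

Suppose $\varphi'\le0$ on $(0,\infty)$. Then $a_0\ge S$ on the unbounded set where the cosine equals 1. Both $a_0$ and $a_0^2-S^2$ are polynomials in $1/\xi$, so there are two cases.

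- Case A: $a_0=S$ for all large $\xi$. Then $\varphi'$ has arbitrarily large zeros.
- Case B: $a_0>S$ for all large $\xi$. Then $-\frac12\varphi'\ge(a_0^2-S^2)/(a_0+S)\ge\xi^{-N}$ for some integer $N\ge1$ and all large $\xi$.

Assume (iii). Then Case B holds. Since $\varphi''(0)<0$, we get $-\varphi'\ge c'\xi(1+\xi)^{-N-1}$ on $(0,\infty)$ for some $c'>0$. The function $\varphi$ decreases strictly to 0, and $K$ has bounded variation, so $0<\varphi\le C/(1+\xi)$. This gives (2.1), and hence (ii). Clearly (ii) implies (i).

Assume (i). By Theorem 2(a), $\varphi'\le0$ on $(0,\infty)$. If $\varphi'(\xi_0)=0$ for some $\xi_0>0$, then $\varphi'(j\xi_0)=0$ for all $j$, by Theorem 2(b). So Case A holds, and $j\xi_0+\vartheta(j\xi_0)\in2\pi\mathbb Z$ for large $j$. Taking successive differences gives $\xi_0\in2\pi\mathbb Z$, and then $\vartheta(j\xi_0)\in2\pi\mathbb Z$.

Therefore $a_2=0$ and $a_1=a_0$ at infinitely many points, and so identically. The first identity says that $q$ is even about 1, so it has even degree $2e\ge2$. The second gives $q^{(2e-2)}(0)=q^{(2e-2)}(1)$. This is impossible for a quadratic with its vertex at 1. Q.E.D.

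For example, $K=\frac32(1-|x|)_+^2$ has

$$-\varphi'(\xi)=6\xi^{-4}(2\xi+\xi\cos\xi-3\sin\xi).$$

This is positive for $\xi>0$, because $\xi-3\sin\xi/(2+\cos\xi)$ has derivative $(1-\cos\xi)^2/(2+\cos\xi)^2$. So all high powers of $K$ are monotone. They are compactly supported splines, and by Theorem 2(d) each of them fails to be $p$-monotone for all large $p$.

The strict inequality in (iii) matters. For the kernel proportional to $1-\frac32|x|+\frac12|x|^3$ on $[-1,1]$, the function $-\varphi'$ is a positive multiple of

$$\xi^{-5}\{\xi\cos(\xi/2)-2\sin(\xi/2)\}^2.$$

Thus $\varphi$ decreases strictly, and the kernel is 2-monotone by Plancherel's theorem. Yet none of its powers is monotone.

## VIII. A TRUNCATED DOUBLE EXPONENTIAL KERNEL

The following kernels converge to $s$ as $R\to\infty$. The case $R=12$ is (1.4), up to scale.

*Theorem 4:* For every $R\ge12$, the kernel

$$K(x)=\frac{\cosh(R-|x|)-1}{2(\sinh R-R)}\;1_{\{|x|\le R\}}$$

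is monotone.

*Proof:* The kernel meets the hypothesis of Lemma 1, so it suffices to show $P_1\ge0$. Let $\theta=R/\sinh R$, let $\chi$ be the uniform density on $[-R,R]$, and let $\delta_x$ be the point mass at $x$. As distributions, $K-K''=(\delta_0-\theta\chi)/(1-\theta)$. Hence

$$K=\frac{s-\theta\,s*\chi}{1-\theta},\qquad\varphi=\frac{1-\theta\hat\chi}{(1-\theta)(1+\xi^2)}. \tag{8.1}$$

Since $\xi\hat\chi'=\cos R\xi-\hat\chi$, logarithmic differentiation gives $\xi\varphi'=(\hat\nu-2)\varphi$, where $\nu=2s+\nu_+-\nu_-$ and

$$\nu_+=\sum_{j\ge1}\theta^j\chi^{*j},\qquad\nu_-=\tfrac12(\delta_R+\delta_{-R})*\sum_{j\ge1}\theta^j\chi^{*(j-1)}.$$

The signed measure $\nu$ has total mass 2, and $-(xK)'=\nu*K-2K$. Thus $A'=\nu*f-2f$. Also $\nu*K=K-xK'\ge0$, so $\nu*f$ is nonnegative, and it vanishes a.e. where $f$ does.

For this proof put $F=\max(f,\frac19\,s*f)$ and $\Delta=\int(F-f)$. With $f_y=f(\cdot-y)$, let

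$$D(y)=\int\Big\{f_y\log\frac{f_y}{F}+F-f_y\Big\},\qquad E(y)=\big\|\sqrt{f_y}-\sqrt F\big\|_2^2,\qquad\mathcal E=\int s(y)E(y)\,dy.$$

By Lemma 1 and $F\ge f$,

$$P_1\ge2\int f\log f-\int(\nu*f)\log F=\int D\,d\nu-2\Delta. \tag{8.2}$$

Fubini's theorem applies because $|\log F|$ grows at most linearly.

We use the usual comparison of the Kullback–Leibler and Hellinger integrands, cf. Birgé and Massart [2]:

$$(\sqrt t-1)^2\le t\log t+1-t\le(2+\log^+t)(\sqrt t-1)^2. \tag{8.3}$$

With $t=a^2$, the lower bound is $\log a\ge1-1/a$. The upper bound is $\log a\le(a-1)(3a-1)/(2d)$, where $d=a^2$ for $a\le1$ and $d=2a-1$ for $a\ge1$. It follows by differentiation.

By Jensen's inequality, $\mathcal E\ge\int(\sqrt{s*f}-\sqrt F)^2$. Where $F>f$, this integrand equals $4F$. Therefore

$$E(0)\le\Delta\le\mathcal E/4. \tag{8.4}$$

Since $D\ge E\ge0$, (8.2) now gives

$$P_1\ge\tfrac32\mathcal E-\int D\,d\nu_-. \tag{8.5}$$

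It remains to bound $D$ from above. We have

$$\int|y|K(y)\,dy=\frac{\cosh R-1-R^2/2}{\sinh R-R}\le1.$$

So $s(x-y)\ge e^{-|y|}s(x)$ and Jensen's inequality give $s*K\ge s/e$. By (8.1), $K\le s/(1-\theta)\le3\,s*K$. Hence $f_y\le3e^{|y|}\,s*f\le27e^{|y|}F$, and (8.3) yields

$$D(y)\le(5.3+|y|)\,E(y). \tag{8.6}$$

Let $\omega(y)=\|\sqrt{f_y}-\sqrt f\|_2$. By (8.4), $|\omega(y)-\sqrt{E(y)}|\le\frac12\sqrt{\mathcal E}$, so $\int s\,\omega^2\le\frac94\mathcal E$. Moreover,

$$1-\cos\xi y\le\Big(2+\frac{y^2}2\Big)\frac{\xi^2}{1+\xi^2}=\Big(2+\frac{y^2}2\Big)\int s(t)(1-\cos\xi t)\,dt.$$

Plancherel's theorem then gives $\omega(y)^2\le(2+y^2/2)\int s\,\omega^2$. With (8.6), for $|y|\le Y$ and $Y\ge12$,

$$D(y)\le(5.3+Y)\Big\{\tfrac32\sqrt{2+Y^2/2}+\tfrac12\Big\}^2\mathcal E\le(1.45\,Y)(1.25\,Y^2)\,\mathcal E\le2Y^3\mathcal E.$$

The $j$th term of $\nu_-$ has mass $\theta^j$ and support in $[-jR,jR]$. For $R\ge12$ we have $R^3\theta=R^4/\sinh R<0.26$ and $\theta<0.0002$. Since $j^3\le8^{j-1}$,

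$$\int D\,d\nu_-\le2R^3\mathcal E\sum_{j\ge1}j^3\theta^j\le\frac{2R^3\theta}{1-8\theta}\,\mathcal E\le0.53\,\mathcal E.$$

By (8.5), $P_1\ge0$. Q.E.D.

## IX. CONCLUDING REMARKS

The univariate results supply compactly supported kernels in every dimension. Form a density estimate on $\mathbb R^d$ with the product $K_{h_1}(x_1)\cdots K_{h_d}(x_d)$, where $K$ is $p$-monotone. With all coordinates except $x_i$ fixed, the estimate is the convolution of $K_{h_i}$ with a finite positive measure that does not depend on $h_i$. Integrating over the other coordinates shows that $H_p$ is nonincreasing in each bandwidth separately.

We have not characterized the individual monotone kernels. Theorem 2(c) shows that such a characterization must involve more than (2.1). Our proof also gives no numerical value of $m_0$, and we do not know whether $\frac32(1-|x|)_+^2$ is itself monotone. Finally, Lemma 1 of [4] also covers the Kullback–Leibler divergence between two smoothed measures, whereas the results here concern only entropies.
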